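# Cross-Validation Selects Concise Training Sets for Analytic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A concise training set is a small subset of the data on which least squares returns nearly the same network as on all of the data. We consider a fixed real-analytic architecture with $p$ bounded weights and bounded inputs. The data are noisy: over some ball of inputs, they have a density bounded below around the graph of the network to be reproduced. We show that, with high probability, $p+1$ of the $N$ examples suffice. Every global least-squares fit to them, without reweighting or relabeling, lies within $O(\log N/N)$ of that network. The weights need not be identifiable, and for some architectures $p$ examples do not suffice. If the regression function belongs to the architecture, choosing the subset by its error on $M=o(N^2/\log^2N)$ validation examples gives asymptotically the Integrated Mean Squared Error (IMSE) of training on $M$ examples. We also find the best order of accuracy that $k$ examples can give for a typical network.

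## 1 Summary

Plutowski, Sakata and White [1] showed that cross-validation estimates IMSE up to noise variance. They proposed using it to select a representative subset of the data, for compression or for faster training. This leaves two questions. How small can the subset be without raising IMSE? Does cross-validation find such a subset?

For a fixed analytic architecture, we show that the size need not grow with the data. Let $D\le p$ be the dimension of the set of functions that the architecture computes.

We first prove that every network is determined by its values at $D+1$ suitable inputs, with a Lipschitz constant that is the same for all networks of the architecture (Theorem 1). This includes networks with redundant units, where the optimal weights are not unique and the information matrix is singular.

Now suppose the data have a density bounded below in a band around the regression function, over some ball of inputs. With high probability, every network well inside the band is reproduced to within $O(\log N/N)$ by training on some $D+1$ examples (Theorem 2). A fixed multiple of $D+1$ examples gives any prescribed accuracy $N^{-a}$ (Theorem 3). With Gaussian noise the band can contain every network, so the full-data fit is reproduced even if the model is misspecified.

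For a correctly specified model, hold-out cross-validation finds a subset as good as the whole validation set, provided that $M=o(N^2/\log^2N)$ (Theorem 4). In particular, scoring each subset on the entire dataset gives $D+1$ examples whose IMSE is $(1+o(1))\,IMSE_N$.

Finally, the best $k>D$ examples reproduce almost every network well inside the band to within order $N^{-k/D}$. No method of encoding networks by $k$ of the $N$ examples improves this order on a set of positive measure (Theorem 5). The count $p+1$ cannot in general be lowered (Proposition 2).

## 2 Definitions

### 2.1 Learning Task

The input space is $\mathbf X=[0,1]^d$. We fix an open ball $U\subset\mathbf X$.

**Assumption 1** *The examples $(X_i,Y_i)$ are i.i.d. in $\mathbf X\times\mathbb R$, and $E(Y^2)<\infty$.*

Write $g(x)=E(Y\mid X=x)$. Let $\|\cdot\|$ be the $L^2$ norm under the input distribution, and let $\|\cdot\|_\infty$ be the supremum norm on $\mathbf X$.

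### 2.2 Network Model

**Assumption 2** *The weight space $\mathbf W\subset\mathbb R^p$ is a compact box with nonempty interior. The network function $f(x,w)$ is real-analytic on a neighborhood of $\mathbf X\times\mathbf W$. The set $\mathbf F$ of networks $f_w=f(\cdot,w)$ has more than one element.*

This covers networks of any depth with logistic, tanh, Gaussian or softplus units. Let $D$ be the largest rank of the Jacobian of $w\mapsto(f(x_1,w),\dots,f(x_n,w))$, over all $w$ and all finite lists of inputs. Then $1\le D\le p$.

The next assumption says that the data are noisy.

**Assumption 3** *For some $b,c_0>0$, the law of $(X,Y)$ is at least $c_0$ times Lebesgue measure on the band $\{(x,y):x\in U,\ |y-g(x)|\le2b\}$.*

The networks well inside the band form the set
$$\mathbf F_b\equiv\{f\in\mathbf F:|f-g|\le b\text{ on }U\}.$$
Suppose that on $U$ the input density is bounded below and $g$ is bounded. If the noise is independent of $X$ and has a positive continuous density, then any $b$ will do, and we can take $\mathbf F_b=\mathbf F$.

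### 2.3 Least-Squares Fits

A *fit* of a nonempty set $S\subset\{1,\dots,N\}$ is any minimizer over $\mathbf F$ of $\sum_{i\in S}(Y_i-f(X_i))^2$. Let $f_S$ be any measurable choice of fit, which exists by [1, Lemma 1]. Write $\hat f_N$ for the fit to all $N$ examples, and put
$$IMSE_N\equiv E\|\hat f_N-g\|^2.$$

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the architecture, the data distribution and other fixed parameters, but never on a sample size.

## 3 Concise Training Sets

Concise training sets for networks were introduced for clean data, and studied experimentally, in [2, 3]. The closest theoretical results concern convex problems. In linear regression, $p$ examples achieve $p+1$ times the optimal loss [4]. Weighted subsets of $O(p)$ examples attain the optimum in linear regression and in strictly convex problems [5]. Ma et al. [6] showed that the best $k$ of $N$ Gaussian observations give the mean to an accuracy close to $N^{-k}$, which is the prototype of our Theorem 5. The statistical limits of finding good subsets are studied in [7].

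A second line of work concerns recovering a model from its own values. Sontag [8] showed that $2p+1$ generic measurements distinguish the members of an analytic family. The finite witness theorem of [9] extends his dimension count, and Grohs and Trödler [10] use it to study identification and stable sampling of tanh networks. Semialgebraic sets of dimension $D$ have bi-Lipschitz embeddings in dimension $2D+1$ [11].

We use the same dimension count, applied to limits of normalized differences of networks. Identification alone would give only a Hölder bound of unspecified exponent, which need not preserve IMSE.

Since a subset may have many fits, we judge it by the worst one. For a target $f_0\in\mathbf F$, define
$$\Delta_{N,k}(f_0)\equiv\min_{1\le|S|\le k}\ \max\{\|f-f_0\|_\infty:f\text{ is a fit of }S\}.$$

## 4 Stable Determination of a Network

Differences of networks generally span an infinite-dimensional space. Even so, finitely many values control each difference. The argument is that of the Bautin ideal [12], and related finiteness arguments underlie singular learning theory [13].

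**Lemma 1** *Let Assumption 2 hold. There are $t_1,\dots,t_q\in U$ such that, with $\Pi h\equiv(h(t_1),\dots,h(t_q))$, for each integer $s\ge0$,*
$$\|h\|_{C^s(\mathbf X)}\le C_s|\Pi h|\qquad\text{for all }h\in\mathbf F-\mathbf F.$$

The lemma gives no bound on $q$. The next result reduces the number of inputs to $D+1$.

**Theorem 1 (Stable Determination)** *Let Assumption 2 hold. There are $C,\rho>0$ with the following property. For every $f_0\in\mathbf F$ there are balls $B_1,\dots,B_{D+1}\subset U$ of radius $\rho$ such that*
$$\|f-f_0\|_\infty\le C\max_{i\le D+1}|f(x_i)-f_0(x_i)| \tag{1}$$
*for all $f\in\mathbf F$ and all $x_i\in B_i$.*

## 5 Concise Training Sets from Clean Data

Consider exemplar selection in the manner of [2], using maximal error as the criterion. Fix a tolerance $\epsilon\ge0$ and start with no exemplars. At each step take any network whose absolute errors on the exemplars are at most $\epsilon$. If its absolute errors on the whole dataset are at most $7\epsilon$, stop. Otherwise add the worst-fitted example.

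**Proposition 1 (Bounded Number of Exemplars)** *Let Assumption 2 hold, and suppose the inputs of the dataset meet every ball of radius $\rho$ in $U$. Suppose some network has all its absolute errors at most $\epsilon$. Then the number of exemplars selected is bounded by a constant depending only on the architecture and $U$.*

## 6 Concise Training Sets from Noisy Data

Inputs chosen without regard to the outputs cannot be concise. With Gaussian noise, the usual two-point argument bounds the worst-case conditional IMSE of any $k$ inputs below by $c/k$. Selection that sees the outputs can do much better, because a few noisy examples lie almost exactly on any given network.

**Theorem 2 (Reproduction by $D+1$ Examples)** *Let Assumptions 1 through 3 hold, and let $a>0$. For all large $N$, on an event of probability at least $1-N^{-a}$,*
$$\sup_{f_0\in\mathbf F_b}\Delta_{N,D+1}(f_0)\le C\,\frac{\log N}{N}.$$

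The bound is uniform, so the target may depend on the data.

For greater accuracy we choose examples whose residuals cancel. The next lemma uses the second moment method of random number partitioning [14].

**Lemma 2** *Let $m>J\ge1$ and $\gamma,\delta>0$. Let $V_1,\dots,V_m\subset\mathbb R^J$ consist of vectors of length at most $1/\gamma$. Suppose that any $J$ vectors taken from distinct sets have determinant at least $\gamma$ in absolute value.*

*For $i\le m$ and $l\le n$, take mutually independent random variables $R_{il}$ and $v_{il}$, where $R_{il}$ is uniform on $[-\delta,\delta]$ and $v_{il}\in V_i$. Then for $0<\epsilon\le1/n$,*
$$P\Big(\min_{l_1,\dots,l_m}\Big|\sum_{i=1}^mR_{il_i}v_{il_i}\Big|>\epsilon\Big)\le C(m,\gamma,\delta)\Big(\frac1{n^m\epsilon^J}+\frac1n\Big).$$

**Theorem 3 (Reproduction to Any Order)** *Let Assumptions 1 through 3 hold, and let $a$ be a positive integer. There is $m=m(a,d)$, independent of the architecture, such that for all large $N$, on an event of probability at least $1-N^{-a}$,*
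$$\sup_{f_0\in\mathbf F_b}\Delta_{N,\,m(D+1)}(f_0)\le N^{-a}.$$

**Corollary 1** *Let Assumptions 1 through 3 hold with $\mathbf F_b=\mathbf F$. Let $S$ minimize $\|f_S-\hat f_N\|_\infty$ over $1\le|S|\le k$. Then*
$$\left|\left(E\|f_S-g\|^2\right)^{1/2}-IMSE_N^{1/2}\right|$$
*is $O(\log N/N)$ for $k=D+1$, and is $O(N^{-a})$ for $k=m(2a,d)(D+1)$.*

Here $g$ need not be a network, and the best approximating network need not be unique.

## 7 Selection by Hold-Out Set Cross-Validation

Corollary 1 chooses the subset by comparison with $\hat f_N$. We now choose it by validation error alone.

Let $(\tilde X_j,\tilde Y_j)$, $j\le M$, be i.i.d. with the law of $(X,Y)$. They may be a separate hold-out set, or they may overlap the $N$ candidate examples. Put
$$G(f)\equiv\frac1M\sum_{j=1}^M(\tilde Y_j-f(\tilde X_j))^2,$$
and let $\hat S$ minimize $G(f_S)$ over $1\le|S|\le k$.

**Theorem 4 (IMSE of the Cross-Validated Subset)** *Let Assumptions 1 through 3 hold, let $g\in\mathbf F$, and let $k\ge D+1$. If $N,M\to\infty$ with $M=o(N^2/\log^2N)$, then $IMSE_M$ is of exact order $1/M$, and*
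$$\frac{E\|f_{\hat S}-g\|^2}{IMSE_M}\to1.$$

Taking the validation set to be the dataset itself gives the IMSE of full-data training. With a separate hold-out set, the size of that set determines the accuracy of the selected network, even when $N$ is much larger than $M$.

A small delete-one measure on the selected subset gives no such assurance. Apply the proof of Theorem 2 to both halves of the data and join the two subsets. Every $f_0\in\mathbf F_b$, however poor, is then reproduced by a subset whose delete-one measure is $O(\log^2N/N^2)$.

## 8 Optimality of the Subset Size

There are at most $N^k$ nonempty subsets of at most $k$ examples. They cannot cover a $D$-dimensional set more finely than order $N^{-k/D}$. Ordinary least squares attains this limit.

**Theorem 5 (Optimal Rate of Compression)** *Let Assumptions 1 through 3 hold.*

1. *Let $k\ge D+1$. For Lebesgue-almost every $w$ with $f_w\in\mathbf F_b$, there is $C_w$ such that for all $t>0$,*
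$$\limsup_{N\to\infty}P\left(\Delta_{N,k}(f_w)>tN^{-k/D}\right)\le C_w\,t^{-D}.$$
2. *Let $k\ge1$, and attach a network to each nonempty subset of at most $k$ examples by any rule. The set of $w$ for which $f_w$ is within $tN^{-k/D}$ of one of these networks in $\|\cdot\|_\infty$ has measure tending to zero as $t\to0$. The convergence is uniform in $N$, the data and the rule.*

Thus every architecture needs at least $D$ examples to reach the accuracy of Theorem 2 on a set of weights of positive measure. Some need the extra example as well.

**Proposition 2 ($p$ Examples Can Fail)** *For each $p\ge1$ there are an architecture satisfying Assumption 2, with $D=p$ and $0\in\mathbf F$, and a constant $c>0$ with the following property. For every dataset and every network with $\|f_0\|_\infty\le c$, we have $\Delta_{N,p}(f_0)\ge c$.*

## 9 Conclusion

For a fixed analytic architecture and noise satisfying Assumption 3, a concise training set needs at most one more example than there are weights. When the model is correctly specified, hold-out cross-validation selects such a set and asymptotically attains the IMSE of training on the validation data.

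The constants depend on the architecture, and our proofs do not bound them. The noisy-data results concern global least squares and a search over subsets, so they establish compression and make no claim about running time. Rectified linear networks are not covered. Theorem 1 fails for them, since three such units can form a bump between any two inputs on the line. We do not know whether Theorem 2 extends to them with some bounded number of examples.

## References

[1] Plutowski, M., S. Sakata, and H. White. 1994. "Cross-validation estimates IMSE." *Advances in Neural Information Processing Systems 6*.

[2] Plutowski, M., and H. White. 1993. "Selecting concise training sets from clean data." *IEEE Transactions on Neural Networks* **4**, 305-318.

[3] Plutowski, M., G. Cottrell, and H. White. 1994. "Learning Mackey-Glass from 25 examples, plus or minus 2." *Advances in Neural Information Processing Systems 6*.

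[4] Dereziński, M., and M. Warmuth. 2018. "Reverse iterative volume sampling for linear regression." *Journal of Machine Learning Research* **19**.

[5] Hanneke, S., S. Moran, A. Shlimovich, and A. Yehudayoff. 2025. "Data selection for ERMs." *Conference on Learning Theory*.

[6] Ma, Y., R. Nowak, P. Rigollet, X. Zhang, and X. Zhu. 2018. "Teacher improves learning by selecting a training subset." *AISTATS*.

[7] Inane, A.M., M. Haghifam, G.K. Dziugaite, and I. Mitliagkas. 2026. "Towards faithful data selection: statistical limits and scalable algorithms." arXiv:2610.30442.

[8] Sontag, E.D. 2002. "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification." *Journal of Nonlinear Science* **12**, 553-583.

[9] Amir, T., S. Gortler, I. Avni, R. Ravina, and N. Dym. 2023. "Neural injective functions for multisets, measures and graphs via a finite witness theorem." *Advances in Neural Information Processing Systems 36*.

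[10] Grohs, P., and M. Trödler. 2026. "Full rank and stable sampling of tanh networks." arXiv:2611.25867.

[11] Birbrair, L., A. Fernandes, and Z. Jelonek. 2021. "On the extension of bi-Lipschitz mappings." *Selecta Mathematica* **27**.

[12] Françoise, J.-P., and Y. Yomdin. 1997. "Bernstein inequalities and applications to analytic geometry and differential equations." *Journal of Functional Analysis* **146**, 185-205.

[13] Watanabe, S. 2009. **Algebraic Geometry and Statistical Learning Theory**. Cambridge University Press.

[14] Karmarkar, N., R. Karp, G. Lueker, and A. Odlyzko. 1986. "Probabilistic analysis of optimum partitioning." *Journal of Applied Probability* **23**, 626-645.

[15] Ruiz, J.M. 1993. **The Basic Theory of Power Series**. Vieweg.

[16] van den Dries, L., and C. Miller. 1996. "Geometric categories and o-minimal structures." *Duke Mathematical Journal* **84**, 497-540.

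[17] van den Dries, L. 1998. **Tame Topology and O-minimal Structures**. Cambridge University Press.

[18] Drton, M. 2009. "Likelihood ratio tests and singularities." *The Annals of Statistics* **37**, 979-1012.

[19] Rynkiewicz, J. 2013. "Asymptotics for regression models under loss of identifiability." arXiv:1309.3912.

## Mathematical Appendix

We use two groups of standard facts.

*Power series* [15]. The ring of convergent real power series in finitely many variables is Noetherian. If $\mathfrak m$ is its maximal ideal, then every ideal satisfies $I=\bigcap_n(I+\mathfrak m^n)$ (Krull's theorem).

*Definable sets* [16, 17]. "Definable" means globally subanalytic. The graph of $f$ over $\mathbf X\times\mathbf W$ is definable. Definability is preserved by arithmetic, Boolean operations, projections, closures, suprema and infima. Moreover:

- Definable maps do not increase dimension. A definable set whose projection has dimension at most $i$, with fibers of dimension at most $j$, has dimension at most $i+j$.
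- A nonempty definable set $E$ satisfies $\dim(\bar E\setminus E)<\dim E$. Off a definable subset of smaller dimension, it is locally a $C^1$ submanifold of dimension $\dim E$.
- For a definable subset of $\mathbb R^n$, dimension less than $n$, empty interior and measure zero are equivalent.
- The image of a compact box under an analytic map has dimension equal to the maximal rank of the map.
- One can definably choose a point from each member of a definable family of nonempty sets.
- Every point in the closure of a definable set is the limit of a continuous curve in that set.

We also use two elementary inequalities. If $f$ is a fit of $S$, $h=f-f_0$ and $r_i=Y_i-f_0(X_i)$, comparing the squared errors of $f$ and $f_0$ gives
$$\sum_{i\in S}h(X_i)^2\le2\sum_{i\in S}r_ih(X_i),\qquad\text{and so}\qquad\sum_{i\in S}h(X_i)^2\le4\sum_{i\in S}r_i^2. \tag{2}$$

**Proof of Lemma 1** Write $v=(w,w')$ and $H(x,v)=f(x,w)-f(x,w')$. Fix $v_0\in\mathbf W^2$. Let $\mathcal O$ be the ring of convergent power series at $v_0$, with maximal ideal $\mathfrak m$. Let $I$ be the ideal generated by the germs $H(t,\cdot)$, $t\in U$. Finitely many of these germs generate $I$.

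For each $n$, the class of $H(x,\cdot)$ in the finite-dimensional space $\mathcal O/(I+\mathfrak m^n)$ is a linear function of finitely many $v$-derivatives at $v_0$. It is therefore analytic in $x$ on a connected neighborhood of $\mathbf X$. It vanishes on $U$, and hence everywhere. Thus
$$\partial_x^\alpha H(x_0,\cdot)\in I+\mathfrak m^n\qquad\text{for all }\alpha\text{ and all }x_0\in\mathbf X.$$

Let $\mathcal O'$ be the ring of convergent power series at $(x_0,v_0)$, with maximal ideal $\mathfrak m'$. Taylor expansion in $x$ gives $H\in I\mathcal O'+(\mathfrak m')^n$ for every $n$. By Krull's theorem, $H\in I\mathcal O'$. So on a neighborhood of $(x_0,v_0)$,
$$H(x,v)=\sum_ja_j(x,v)H(t_j,v) \tag{3}$$
with analytic $a_j$, where the points $t_j$ depend only on $v_0$.

By compactness of $\mathbf X$, these neighborhoods cover $\mathbf X\times V$ for some neighborhood $V$ of $v_0$. Cover $\mathbf W^2$ by finitely many such $V$, and pool their points $t_j$. Then one list $t_1,\dots,t_q$ gives a representation (3) near every point of $\mathbf X\times\mathbf W^2$. Differentiating (3) in $x$ and using compactness proves the lemma. $\square$

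We record two consequences. First, $|\Pi h|$, $\|h\|_\infty$ and $\|h\|_{C^s}$ are equivalent on $\mathbf F-\mathbf F$. Under Assumption 3 they are also equivalent to $\|h\|$. Indeed, the $C^1$ bound gives $|h|\ge c|\Pi h|$ on a subset of $U$ of measure at least $c$.

Second, $\Pi$ is injective on $\mathbf F$, and $\dim\Pi\mathbf F=D$. To see the latter, apply the lemma to difference quotients in $w$. At interior weights, any direction annihilated by the Jacobian of $w\mapsto\Pi f_w$ is annihilated by that of every evaluation map. Hence $w\mapsto\Pi f_w$ has maximal rank $D$.

**Proof of Theorem 1** Define
$$\Gamma=\left\{(v,z):v\in\mathbf W^2,\ \Pi H(\cdot,v)\ne0,\ z=\frac{\Pi H(\cdot,v)}{|\Pi H(\cdot,v)|}\right\}.$$
For $\lambda=(v,z)\in\Gamma$, put $\phi_\lambda(x)=H(x,v)/|\Pi H(\cdot,v)|$.

By (3), locally $\phi_\lambda(x)=\sum_ja_j(x,v)z_j$. So $(x,\lambda)\mapsto\phi_\lambda(x)$ extends continuously to the compact set $\mathbf X\times\bar\Gamma$. The extension is definable, because its graph is a closure. For every $\lambda\in\bar\Gamma$, the function $\phi_\lambda$ is analytic on $U$ and satisfies $|\Pi\phi_\lambda|=1$. Its zero set in $U$ therefore has dimension at most $d-1$.

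Choose a definable set $\mathbf W'\subset\mathbf W$ containing exactly one weight vector for each point of $\Pi\mathbf F$. It has dimension $D$ and represents every network. Define
$$\kappa(w')=\sup_{x_1,\dots,x_{D+1}\in U}\ \inf\left\{\max_i|\phi_\lambda(x_i)|:\lambda=(w,w',z)\in\Gamma,\ w\in\mathbf W'\right\}.$$
We claim that $\inf_{\mathbf W}\kappa>0$.

Suppose not. Since $\kappa$ is definable, we can definably choose $w'(\tau)$ with $\kappa(w'(\tau))<\tau$ for $0<\tau<1$. The set
$$E=\{(\tau,\lambda):0<\tau<1,\ \lambda=(w,w'(\tau),z)\in\Gamma,\ w\in\mathbf W'\}$$
has dimension at most $D+1$. Let $\Lambda=\{\lambda:(0,\lambda)\in\bar E\}$, which is compact. Since $\{0\}\times\Lambda\subset\bar E\setminus E$, we have $\dim\Lambda\le D$.

Consider the tuples $(\lambda,x_1,\dots,x_{D+1})\in\Lambda\times U^{D+1}$ with $\phi_\lambda(x_i)=0$ for all $i$. They form a set of dimension at most
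$$D+(D+1)(d-1)<(D+1)d.$$
Its projection therefore misses some point $(x_1,\dots,x_{D+1})$ of $U^{D+1}$. At this point, $\max_i|\phi_\lambda(x_i)|\ge2\eta$ on $\Lambda$ for some $\eta>0$. By compactness of $\bar E$, the same maximum is at least $\eta$ for all $(\tau,\lambda)\in E$ with $\tau$ small. Hence $\kappa(w'(\tau))\ge\eta$ for small $\tau$, a contradiction.

There is thus $\eta>0$ such that each $f_0$ has points $x_1^0,\dots,x_{D+1}^0\in U$ with
$$\max_i|h(x_i^0)|\ge\eta|\Pi h|\qquad\text{for all }h\in\mathbf F-f_0.$$
By Lemma 1, $h$ has Lipschitz constant at most $C|\Pi h|$. Take $\rho$ smaller than both $\eta/(4C)$ and the radius of $U$. Let $B_i\subset U$ be a ball of radius $\rho$ whose closure contains $x_i^0$. For $x_i\in B_i$ we get $\max_i|h(x_i)|\ge\eta|\Pi h|/2$, and Lemma 1 gives (1). $\square$

**Proof of Proposition 1** Let $f^*$ have all its errors at most $\epsilon$. At a step $t$ where the procedure does not stop, let $h_t$ be the current network minus $f^*$. Let $n_t$ be the maximum of $|h_t|$ over the inputs of the dataset. Then $n_t>6\epsilon$, and Theorem 1 gives $\|h_t\|_\infty\le Cn_t$.

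The example added at this step has error at least $n_t-\epsilon$. So its input $x$ satisfies
$$|h_t(x)|\ge n_t-2\epsilon>2n_t/3.$$
At any later step $u$ that does not stop, $|h_u(x)|\le2\epsilon<n_u/3$.

The functions $h_t/n_t$ are therefore $1/3$-separated in $\|\cdot\|_\infty$. By Lemma 1 they lie in a fixed ball of $C^1(\mathbf X)$, which is totally bounded in that norm. This bounds their number. $\square$

**Proof of Theorem 2** The map $w\mapsto f_w$ is Lipschitz, so $\mathbf F_b$ has a $1/N$-net in $\|\cdot\|_\infty$ with at most $CN^p$ elements. Put $\delta=A\log N/N$, which is less than $b$ for large $N$.

Fix a net point $f_0$ and one of its balls $B_j$. By Assumption 3, an example has $X_i\in B_j$ and $|Y_i-f_0(X_i)|\le\delta$ with probability at least $c\delta$. The probability that no example does so is at most $N^{-cA}$.

For large $A$, a union bound shows that with probability at least $1-N^{-a}$, every net point has such an example in each of its $D+1$ balls. Let $S$ consist of one for each ball. By (2) and (1), every fit of $S$ is within $C\delta$ of that net point. The triangle inequality extends the bound to all of $\mathbf F_b$. $\square$

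**Proof of Lemma 2** Condition on all the vectors $v_{il}$. Call a choice $(l_1,\dots,l_m)$ successful if its sum has length at most $\epsilon$. Let $Z$ count the successful choices.

Fix a choice. With probability at least $c$, its last $m-J$ coefficients are so small that the first $J$ coefficients needed for a zero sum lie in $[-\delta/2,\delta/2]$. The actual coefficients come within $c\epsilon$ of these with probability at least $c\epsilon^J$. Hence $EZ\ge cn^m\epsilon^J$.

Any $j\le J$ vectors from distinct sets have least singular value at least $c$. So, given the coefficients of one choice, another that differs in exactly $j$ places succeeds with probability at most $C\epsilon^{\min(j,J)}$. Choices that differ everywhere are independent. Since $n\epsilon\le1$,
$$\operatorname{Var}Z\le C\,EZ\sum_{j=0}^{m-1}n^j\epsilon^{\min(j,J)}\le C\,EZ\,(1+n^{m-1}\epsilon^J).$$
Now use $P(Z=0)\le\operatorname{Var}Z/(EZ)^2$. $\square$

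We apply Lemma 2 as follows. By Assumption 3, the data law is a mixture with one component uniform on the band. Mark the examples drawn from that component.

Fix $f_0\in\mathbf F_b$, a constant $\delta\le b$, and a ball $A\subset U$ of volume $|A|$. A marked example with $X\in A$ and $|Y-f_0(X)|\le\delta$ has a residual uniform on $[-\delta,\delta]$, independent of $X$. A batch containing a fixed fraction of the data supplies at least $\lfloor cN|A|\rfloor$ such examples, except with probability $e^{-cN|A|}$. Disjoint batches give the independent groups that the lemma requires.

**Proof of Theorem 3** Put
$$\tau=N^{-1/(2d)},\qquad s=2d(a+1),\qquad\epsilon=\tau^s=N^{-a-1}.$$
Let $v(u)\in\mathbb R^J$ list the monomials of degree less than $s$ in $u\in\mathbb R^d$, and put $m=2(a+1)J+1$.

The monomials are linearly independent, so $\det(v(u_1),\dots,v(u_J))$ is a nonzero polynomial. We can therefore choose small balls $A_1,\dots,A_m$ inside the unit ball for which the sets $v(A_i)$ satisfy the hypothesis of Lemma 2.

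Fix $f_0\in\mathbf F_b$ and one of its balls $B_j$, with center $o_j$. For large $N$, the balls $o_j+\tau A_i$ lie in $B_j$. Apply Lemma 2 to examples in these balls, with $\delta=b$ and $n$ of order $N\tau^d=N^{1/2}$. Then $n^m\epsilon^J$ is of order $N^{1/2}$. Except with probability $CN^{-1/2}$, we obtain a set $S_j$ of $m$ examples with $|r_i|\le b$, $|X_i-o_j|\le\tau$, and
$$\Big|\sum_{i\in S_j}r_i\,v\big((X_i-o_j)/\tau\big)\Big|\le\epsilon. \tag{4}$$

Make $L$ attempts for each $j$, all on disjoint batches, where $L>2(p+1)(a+1)$ is fixed. All $L$ fail with probability at most $CN^{-L/2}$. An $\epsilon$-net of $\mathbf F_b$ has at most $CN^{p(a+1)}$ elements. So with probability at least $1-N^{-a}$, every net point has disjoint sets $S_1,\dots,S_{D+1}$ satisfying (4).

Let $S$ be their union, let $f$ be a fit of $S$, and put $h=f-f_0$. Expand $h$ about each $o_j$ through degree $s-1$. By (4) and Lemma 1,
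$$\Big|\sum_{i\in S}r_ih(X_i)\Big|\le C(\epsilon+\tau^s)\|h\|_{C^s}\le C\epsilon\|h\|_\infty.$$
By (1) and (2), $c\|h\|_\infty^2\le C\epsilon\|h\|_\infty$. Hence $\|h\|_\infty\le C\epsilon$. Adding the mesh of the net leaves a bound below $N^{-a}$ for large $N$. $\square$

**Proof of Corollary 1** By Minkowski's inequality, the difference is at most $(E\|f_S-\hat f_N\|_\infty^2)^{1/2}$. The networks are uniformly bounded. Apply Theorem 2 with exponent $2$, or Theorem 3 with exponent $2a$. $\square$

**Proof of Theorem 4** We show that $f_{\hat S}$ nearly minimizes $G$, and that all near-minimizers have asymptotically the same error. The second part is a tangent cone argument, as in [18, 19].

Fix an integer $s>d/2$, and let $\|\cdot\|_s$ be the Sobolev norm of order $s$ on $\mathbf X$. It is a Hilbert norm with a bounded reproducing kernel $K$. By Lemma 1, the normalized differences $h/\|h\|$, for $0\ne h\in\mathbf F-\mathbf F$, are bounded in $C^{s+1}$. They are therefore totally bounded in both $\|\cdot\|_s$ and $\|\cdot\|_\infty$.

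*Directions at $g$.* Let
$$\mathcal T_t=\{(f-g)/t:f\in\mathbf F,\ \|f-g\|=t\}.$$
These sets are nonempty for small $t>0$, because $\mathbf F$ is connected. Let $\mathcal T$ be the compact set of their subsequential limits in $\|\cdot\|_s$ as $t\to0$. We claim that
$$\mathcal T_t\to\mathcal T\quad\text{in Hausdorff distance for }\|\cdot\|_s. \tag{5}$$

Total boundedness shows that $\mathcal T_t$ eventually lies in any neighborhood of $\mathcal T$. Conversely, write $g=f_{w^*}$. Each $\phi\in\mathcal T$ equals $\phi_\lambda/\|\phi_\lambda\|$ for some $\lambda=(w,w^*,z)$ in the closure of $\Gamma\cap\{w'=w^*\}$, with $f_w=g$. Take a continuous curve in that set tending to $\lambda$. Along it, the normalized difference tends to $\phi$, while $\|f-g\|$ passes through every small positive value. So the distance from $\phi$ to $\mathcal T_t$ tends to zero. Compactness of $\mathcal T$ makes this uniform, which proves (5).

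*The validation error.* Let $\|\cdot\|_M$ be the empirical norm on the validation inputs. Put $e_j=\tilde Y_j-g(\tilde X_j)$, and define
$$\xi(h)=M^{-1/2}\sum_je_jh(\tilde X_j),\qquad\Xi=\Big\|M^{-1/2}\sum_je_jK(\tilde X_j,\cdot)\Big\|_s.$$
Then $|\xi(h)|\le\Xi\|h\|_s$, and
$$\Psi(f)\equiv M(G(f)-G(g))=M\|f-g\|_M^2-2\sqrt M\,\xi(f-g). \tag{6}$$

The variables $\Xi^2$ are uniformly integrable in $M$. To see this, split each summand into a bounded centered part and a centered part with small second moment. The first normalized sum has bounded fourth moment, and the second has small second moment.

A finite net and Hoeffding's inequality show that
$$\sup_{0\ne h\in\mathbf F-\mathbf F}\left|\frac{\|h\|_M^2}{\|h\|^2}-1\right|\to0\quad\text{in probability}, \tag{7}$$
and that this supremum exceeds $1/2$ with probability at most $Ce^{-cM}$.

*The selected network nearly minimizes $G$.* Write $T(f)=\sqrt M\|f-g\|$. Let $\tilde f$ be the least-squares fit to the validation set, so that $E\,T(\tilde f)^2=M\cdot IMSE_M$. When the supremum in (7) is at most $1/2$,
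$$\Psi(f)\ge T(f)^2/2-C\,\Xi\,T(f)\qquad\text{for all }f\in\mathbf F. \tag{8}$$
Since $\Psi(\tilde f)\le0$, this gives $\|\tilde f-g\|_\infty\le C\Xi/\sqrt M$. Thus $\tilde f\in\mathbf F_b$ unless $\Xi>c\sqrt M$. By uniform integrability, that event has probability $o(1/M)$.

Apply Theorem 2 with $a=3$. Outside an event of probability $o(1/M)$, some subset $S$ of at most $D+1$ examples has
$$\|f_S-\tilde f\|_\infty\le\delta_N\equiv C\log N/N.$$
No independence between the two samples is needed, because Theorem 2 is uniform in the target. By (6) and the equivalence of norms,
$$\Psi(f_{\hat S})-\Psi(\tilde f)\le\Psi(f_S)-\Psi(\tilde f)\le M\delta_N^2+C\sqrt M\,\delta_N\,\Xi=o(1)(1+\Xi). \tag{9}$$
By (8) and (9), both $T(\tilde f)$ and $T(f_{\hat S})$ are at most $C(1+\Xi)$ outside that event. Their squares never exceed $CM$, so both squares are uniformly integrable.

*Near-minimizers have the same error.* Put $Z=\max\{0,\sup_{\phi\in\mathcal T}\xi(\phi)\}$, so that $Z\le C\Xi$. By (5), (6) and (7), any random network with $T(f)=O_P(1)$ satisfies
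$$\Psi(f)\ge T(f)^2-2T(f)Z-o_P(1).$$
By (5) we can also take a network at distance $Z/\sqrt M$ from $g$ in a nearly maximizing direction, or $g$ itself if $Z=0$. This gives $\Psi(\tilde f)\le-Z^2+o_P(1)$. Therefore
$$(T(f)-Z)^2\le\Psi(f)-\Psi(\tilde f)+o_P(1).$$
Apply this to $\tilde f$ and, using (9), to $f_{\hat S}$. Uniform integrability yields
$$M\cdot IMSE_M=EZ^2+o(1),\qquad M\,E\|f_{\hat S}-g\|^2=EZ^2+o(1).$$

Finally, $EZ^2$ is bounded. For any $\phi\in\mathcal T$, the central limit theorem gives
$$\liminf EZ^2\ge\tfrac12E[e_1^2\phi(\tilde X_1)^2].$$
The right side is positive by Assumption 3, since $\phi$ is continuous and not identically zero on $U$. $\square$

**Proof of Theorem 5** The interior weights at which $w\mapsto\Pi f_w$ has rank $D$ form an open set $\mathbf W^\circ$ of full measure.

*Part 1.* The points at which $\Pi\mathbf F$ is not locally a $D$-dimensional submanifold lie in a definable set of smaller dimension. Its preimage has empty interior, and so has measure zero. Fix $w\in\mathbf W^\circ$ outside this preimage, with $f_0=f_w\in\mathbf F_b$.

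Vary $D$ suitable coordinates of $w$ by $\theta\in\mathbb R^D$. The inverse function theorem makes this a chart of $\Pi\mathbf F$ at $\Pi f_0$. By Lemma 1, every network near $f_0$ therefore has the form $f_0+h$ with
$$h(x)=\theta\cdot v(x)+O(|\theta|^2),\qquad c|\theta|\le\|h\|_\infty\le C|\theta|. \tag{10}$$
The components of the gradient $v$ are linearly independent analytic functions on $U$. We can thus choose small balls $A_1,\dots,A_k\subset U$, with $A_i\subset B_i$ for $i\le D+1$, for which the sets $v(A_i)$ satisfy the hypothesis of Lemma 2.

Apply that lemma with $J=D$, $m=k$, $n$ of order $N$, a small constant $\delta$, and $\epsilon=c_1tN^{-k/D}$. Since $k>D$, we have $\epsilon\le1/n$ for large $N$. Except with probability $Ct^{-D}+o(1)$, there is one example in each $A_i$ such that $|r_i|\le\delta$ and $|\sum_ir_iv(X_i)|\le\epsilon$.

Let $f_0+h$ be any fit of these examples. By (1) and (2), $\|h\|_\infty\le C\delta$, so (10) applies. Using (1) and (2) again,
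$$c\|h\|_\infty^2\le2\sum_ir_ih(X_i)\le C\epsilon\|h\|_\infty+C\delta\|h\|_\infty^2,$$
with constants independent of $\delta$. For small $\delta$ this gives $\|h\|_\infty\le C\epsilon$. Choosing $c_1$ small proves part 1.

*Part 2.* Given $\eta>0$, take a compact $Q\subset\mathbf W^\circ$ whose complement in $\mathbf W$ has measure at most $\eta$. By the constant rank theorem and compactness, for every $z$ and $\epsilon$ the set $\{w\in Q:|\Pi f_w-z|\le\epsilon\}$ has measure at most $C_Q\epsilon^D$. There are at most $N^k$ attached networks. The set in question therefore has measure at most $\eta+C_Q'\,t^D$. Let $t\to0$ and then $\eta\to0$. $\square$

**Proof of Proposition 2** Take $d=1$, write $u=1+x$, and define
$$f(x,w)=w_1\cos w_1+(w_1\sin w_1)\,u+\sum_{j=2}^pw_ju^j,$$
where $0\le w_1\le4\pi$ and $|w_j|\le20\cdot3^p$ for $j\ge2$. Then $D=p$ and $0\in\mathbf F$. Choose $c$ so that any polynomial in $u$ of degree at most $p$, with supremum norm at most $2c$, has a coefficient vector of length at most $1$.

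Let $\|f_0\|_\infty\le c$ and $|S|\le p$, and let $f$ be a fit of $S$. If $\|f\|_\infty>2c$, then $f$ is farther than $c$ from $f_0$.

Otherwise put $P(u)=\prod_{i\in S}(u-1-X_i)$. Its constant coefficient has absolute value at least $1$, and all its coefficients have absolute value at most $3^p$. As $t$ varies, the first two coefficients of $f+tP$ trace a line that meets the unit disc.

Every such line meets the arc $\{(w\cos w,w\sin w):2\pi\le w\le4\pi\}$, because the projection of this arc on any direction contains $[-2\pi,2\pi]$. At the meeting point $|t|\le4\pi+1$, so the remaining coefficients lie within their bounds.

Thus $f+tP$ is a network. It agrees with $f$ at the inputs of $S$, so it is also a fit. Its coefficient vector has length at least $2\pi$, so its supremum norm exceeds $2c$. It is therefore farther than $c$ from $f_0$. $\square$
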